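# Ratio 1 − 1/e for Monotone Submodular Knapsack with Õ(n + n²r²/b²) Randomized Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone submodular maximization over $n$ elements with costs in $[1,r]$ and budget $b\ge r$. We give a randomized algorithm that attains the ratio $1-e^{-1}$ with probability at least $1-1/n$, using $O((n+n^2r^2/b^2)\log^5 n)$ value queries. This is nearly linear whenever $r\le b/\sqrt n$, and it improves on the known $O(n^2)$ bound whenever $b/r=\omega(\log^{5/2}n)$. The hidden constant is very large. We also show that one deterministic greedy run attains $1-e^{-\gamma}$ with $\gamma=1-\frac{r}{2b}-4(r/b)^{3/2}$. For $r>b/\lfloor b\rfloor$ and $r/b\to0$, the coefficient $1/2$ is optimal among greedy rules that divide the marginal gain by a continuous positive function of the cost.

## Introduction

Let $f$ be a monotone submodular function on a ground set $V$ of size $n$, with $f(\emptyset)=0$. Costs satisfy $1\le c(u)\le r\le b$, and OPT maximizes $f$ among sets of cost at most $b$. Write $\rho:=r/b$ and assume $f(OPT)>0$.

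Greedy Power Density ranks elements by $f(u|S)/c(u)^\theta$ for a parameter $\theta\in[0,1]$ and makes $O(nb)$ queries. If $r\le b/\lfloor b\rfloor$, the constraint is a cardinality constraint. Otherwise, Theorem 2.2 of [1] guarantees the ratio $1-e^{-\gamma(\theta)}$ with

$$\gamma(\theta)=\frac{\max\{\lfloor b/r\rfloor,\ (b-r)/r^{1-\theta}\}}{\min\{\lfloor b\rfloor r^\theta,\ \lfloor b\rfloor^{1-\theta}b^\theta\}},\tag{1}$$

and the ratio $1-(1-1/\lfloor b\rfloor)^{\lfloor b/r\rfloor}$ for $\theta=0$. We improve this theorem in two ways.

- Theorem A.9 raises the ratio to $1-e^{-1}$ for all $r$ and $b$. The algorithm is randomized and makes $O((n+n^2\rho^2)\log^5n)$ queries.
- Theorem B.4 keeps a single deterministic run with $O(nb)$ queries and obtains the exponent $1-\rho/2-4\rho^{3/2}$. For $r\ge2$ and $\rho<1/64$, this exceeds the best exponent in [1], which is $1-\rho$.

**Earlier work.** Sviridenko [2] obtained $1-e^{-1}$ with $O(n^5)$ queries. This was reduced to $O(n^4)$ in [3, 4] and to $O(n^2)$ by Jiang et al. [5], which is the closest earlier work. They also show that deterministic algorithms need $\Omega(n^{4/3})$ queries for unit costs and $b=\lfloor n^{2/3}\rfloor$, so our query bound requires randomization. For unit costs, they observe that Stochastic Greedy [6] attains $1-e^{-1}$ in expectation with nearly linearly many queries. For general costs, Ene and Nguyen [7] obtain $1-e^{-1}-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ queries. Our bound does not improve on [5] when $\rho$ is constant.

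Several ingredients are borrowed. The weight $1-e^{-c(u)/b}$ is used in [5]. That paper also favours elements of a guessed cost scale over repeated runs, and our Stage 1 is a randomized analogue. The benefit of holding an optimal element underlies partial enumeration [2]. A gain when solutions form a noticeable fraction of $V$ appears in [8]. Our acceptance rule is a logarithmic form of the Sieve-Streaming threshold [9], and Stage 3 uses decreasing thresholds [10]. As in [11], we bound an optimal element that no longer fits by a density observed while it still did.

## A Analysis of Paced Random Greedy

In Sections A and B, all costs are divided by $b$, so the budget is 1 and every cost is at most $\rho$. The algorithm receives a number $\kappa\ge\sum_{o\in OPT}c(o)^2$. The choice $\kappa=\rho$ is always valid.

Let $\delta:=10^{-3}$. Until the proof of Theorem A.9, assume $1/n\le\kappa\le\delta^7$.

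For the analysis, pad OPT with at most $n$ dummy elements, each of cost at most $1/n$ and marginal gain zero, to obtain a set $P$ with $c(P)=1$. Let $\sigma:=\sum_{o\in P}c(o)^2$. Since $|P|\le2n$, we have $1/(2n)\le\sigma\le2\kappa$. Sort $P$ by non-increasing cost. Let $H$ be the shortest prefix with $c(H)\ge\delta$, and let $s$ be the smallest cost in $H$.

The algorithm may leave about $s$ of the budget unused. It recovers this amount by sampling one element of $H$ early, without learning which element that is. Concavity supplies a further gain of about $\sigma/2$, which pays for all other losses.

**DEFINITION A.1 (CORRECT PARAMETERS).** The parameters $(v,\eta,q,t)$ are correct if

1. $0<v\le f(OPT)$;
2. $\eta$ is a power of two with $100\eta\le\sigma<200\eta$;
3. $q$ is a power of two with $q/2<\max_{o\in P}c(o)\le q$;
4. $t=\lceil s/\eta\rceil\eta$.

Let $x:=t+40\eta$ and $\gamma_0:=1+1/(400n)$. All lemmas of this section assume correct parameters.

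**LEMMA A.1.** The parameters lie in the ranges

$$\frac1{400n}<\eta\le\frac{\kappa}{50},\qquad \frac1{2n}\le q\le\delta^3,\qquad \frac t\eta\in\{1,\dots,2\cdot10^5\}.\tag{2}$$

Moreover, $q^2<800\eta$, $c(H)\le1.001\delta$, $s\le x\le\eta/(4\delta^2)$ and $\gamma_0\le1+\eta$.

**PROOF.** The bounds on $\eta$ and $\gamma_0$ follow from those on $\sigma$. We have $q\ge1/|P|$ and $q^2<4\sigma<800\eta\le16\delta^7<\delta^6$. Minimality of $H$ gives $c(H)\le\delta+q$. Finally, $s\delta\le s\,c(H)\le\sigma<200\eta$, which bounds $t$ and $x$. $\square$

Define

$$Z(S):=-\ln(1-f(S)/v),\qquad Y(S):=Z(S)-c(S),$$

with $Z(S)=\infty$ if $f(S)\ge v$. Call $S$ *good* if $Z(S)\ge\gamma_0$. For a set $S$ that is not good, let

$$z(u|S):=Z(S+u)-Z(S),\qquad g(u|S):=1-e^{-z(u|S)}=\min\left\{1,\frac{f(u|S)}{v-f(S)}\right\}.$$

Then $g\le z$. By monotonicity and submodularity, $\sum_{o\in P}f(o|S)\ge v-f(S)$. Hence

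$$\sum_{o\in P}g(o|S)\ge1.\tag{3}$$

An element $u\in V\setminus S$ is *admissible* if $c(u)\le q$ and $c(S+u)\le1$. Given a *target* $(\beta,\zeta)$ with $c(S)<\beta\le1$, the *pace* of $S$ is

$$p(S):=\frac{\zeta-Z(S)}{\beta-c(S)}=1+\frac{\zeta-\beta-Y(S)}{\beta-c(S)}.\tag{4}$$

An *ordinary round* draws $u\in V$ uniformly at random. It adds $u$ to $S$ if $u$ is admissible and $z(u|S)\ge p(S)c(u)$.

Let $N:=32n\lceil\log_2(4/\eta)\rceil$ and $J:=\lfloor\delta^7/(2\eta)\rfloor$. The ranges (2) imply $\delta^7/(4\eta)\le J\le N$. A *trial* starts from $S=\emptyset$ and runs the following stages. It ends as soon as $S$ is good.

1. Set the target to $(\delta^2,\delta^2+x)$. Run at most $N$ rounds, while $c(S)<\beta$ and $p(S)>1$. Each round is independently *lenient* with probability $J/(8N)$ and ordinary otherwise. Each of the first $J$ lenient rounds draws $u\in V$ uniformly, and adds it if it is admissible and
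$$c(u)\le\eta/\delta^2,\qquad z(u|S)\ge(1-2\eta/\delta^5)\,c(u).\tag{5}$$
Such an addition also increases $\beta$ by $c(u)$ and $\zeta$ by $z(u|S)$, so the pace is unchanged. Later lenient rounds do nothing.
2. Set the target to $(1,1+x)$. Run at most $N$ ordinary rounds, while $c(S)<1-3q$.
3. For $a=1,\frac12,\frac14,\dots,q$, scan $V$ and add each admissible $u$ with $z(u|S)\ge(1+a)c(u)$. End the stage as soon as $c(S)>1-q$.
4. Set the target to $(1-t,\gamma_0)$. Run at most $N$ ordinary rounds, while $c(S)<1-t$.

Let $S_i$ be the set at the end of Stage $i$. Stage 1, 2 or 4 *completes* if its while-condition becomes false or $S$ becomes good. The pace is positive at the start of every round: Stage 1 requires $p(S)>1$, and in Stages 2 and 4 we have $Z(S)<\gamma_0\le\zeta$.

**DEFINITION A.2 (SUPPORTED RATE).** A set $S$ that is not good supports $\lambda$ if, for every $p\in(0,\lambda]$,

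$$\sum_{u\text{ admissible}}\big(z(u|S)-p\,c(u)\big)^+\ge\frac{\lambda-p}{2}.$$

A set that supports $\lambda$ also supports every smaller rate.

**LEMMA A.2.** Suppose that $S$ is not good, that $D\subseteq H$, and that every element of $OPT\setminus(D\cup S)$ is admissible. Let

$$\Delta\le c(D)-\sum_{o\in D}g(o|S)+0.49\sum_{o\in P\setminus D}c(o)^2.$$

Then $S$ supports $1+\Delta$ if $\Delta\ge0$, and $1+1.01\Delta$ if $\Delta<0$.

**PROOF.** For $0<c\le q$, concavity gives

$$1-e^{-z}\le1-e^{-c}+e^{-c}(z-c)\le c-0.49c^2+e^{-c}(z-c).$$

Summing over $P\setminus D$ and using (3), we obtain

$$\sum_{o\in P\setminus D}e^{-c(o)}\big(z(o|S)-c(o)\big)\ge\Delta.$$

Let $M:=\sum_{o\in P\setminus D}c(o)e^{-c(o)}$. By Lemma A.1, $1/1.01\le M\le1$. Dummies and elements of $S$ have $z(o|S)=0$. The sum in Definition A.2 is therefore at least

$$\sum_{o\in P\setminus D}e^{-c(o)}\big(z(o|S)-p\,c(o)\big)\ge M\left(1+\frac\Delta M-p\right).$$

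Both claims follow from the range of $M$. $\square$

**LEMMA A.3.** Suppose that an ordinary round adds $u$ to $S$, and let $y:=z(u|S)-p(S)c(u)\ge0$. If $c(S+u)<\beta$, then $p(S+u)\le p(S)-y$. Otherwise,

$$Z(S+u)\ge\zeta+p(S)\big(c(S+u)-\beta\big).$$

**PROOF.** Both claims follow from $\beta\le1$ and the identity $\zeta-Z(S+u)=p(S)(\beta-c(S+u))-y$. $\square$

**LEMMA A.4.** Suppose that Stage 1, 2 or 4 starts with pace at most $\lambda-\eta$, where $\lambda\le2$. Call a round supported if its starting set supports $\lambda$. With probability at least $3/4$, the stage executes fewer than $N/2$ supported rounds. In particular, if all its rounds are supported, it completes with probability at least $3/4$.

**PROOF.** Until the stage completes, $d:=\lambda-p(S)$ is non-decreasing by Lemma A.3 and lies in $[\eta,2)$. Use the potential $\log_2d$, with the convention that a round completing the stage raises it by exactly 1. Its total increase is at most $\log_2(4/\eta)$.

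Consider a supported round. For admissible $u$, let $y_u:=(z(u|S)-p(S)c(u))^+$. If the round is ordinary and draws $u$, Lemma A.3 shows that the potential rises by at least

$$\min\{1,\log_2(1+y_u/d)\}\ge\min\{1,y_u/d\}.$$

These lower bounds sum to at least $1/2$, because $\sum_uy_u\ge d/2$. The round is ordinary with probability at least $1/2$. Its conditional expected increase is thus at least $1/(4n)$.

Consequently, the expected number of supported rounds is at most $4n\log_2(4/\eta)\le N/8$. Markov's inequality proves the lemma. $\square$

**LEMMA A.5.** It always holds that $c(S_1)\le2\delta^2$ and $Y(S_1)\ge-\eta$. With probability at least

$$\omega_0:=\min\left\{\frac18,\frac{\delta^{10}}{256\,n\eta^2}\right\},$$

the set $S_1$ is good, or satisfies $Y(S_1)\ge x-\eta$, or contains an element of $H$.

**PROOF.** Lenient additions have total cost at most $J\eta/\delta^2\le\delta^5/2$. By (5), they lower each of $Y$ and $\zeta-\beta$ by at most $\eta$ in total. Ordinary additions do not lower $Y$, since the pace exceeds 1. Throughout the stage, we therefore have

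$$Y(S)\ge-\eta,\qquad \zeta-\beta\ge x-\eta,\qquad c(S)\le\beta+q\le2\delta^2.$$

Suppose that the stage completes and $S_1$ is not good. Then either $c(S_1)<\beta$ and $p(S_1)\le1$, or an ordinary round with pace above 1 has reached cost at least $\beta$. Equation (4) in the first case, and Lemma A.3 in the second, give $Y(S_1)\ge\zeta-\beta\ge x-\eta$. It thus suffices to show $\Pr[E]\ge\omega_0$, where $E$ is the event that the stage completes or adds an element of $H$.

Let $\lambda:=1+\eta/(2\delta^4)\le2$. The initial pace is $1+x/\delta^2\le1+\eta/(4\delta^4)\le\lambda-\eta$, so Lemma A.4 applies. Consider a round whose starting set $S$ does not support $\lambda$, and let

$$D:=\{o\in H: z(o|S)<(1-2\eta/\delta^5)c(o)\}.$$

All elements of $OPT\setminus S$ are admissible. Lemma A.2 applies with $\Delta=2\eta\,c(D)/\delta^5$, which forces $c(D)<\delta/4$. Elements of $H\setminus D$ have positive marginal gain, so they lie in $OPT\setminus S$.

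The elements of $P$ that cost more than $\eta/\delta^2$ have total cost at most $\sigma\delta^2/\eta<\delta/5$. Hence the admissible elements of $H$ satisfying (5) have total cost at least $\delta/2$. There are at least $\delta^3/(2\eta)$ of them.

Call an executed round *open* if it starts with $S\cap H=\emptyset$ and fewer than $J$ lenient rounds precede it. Conditioned on the past, an open unsupported round adds an element of $H$ with probability at least

$$\varepsilon:=\frac{J}{8N}\cdot\frac{\delta^3}{2\eta n}.$$

At most one open round adds an element of $H$. If $U$ is the number of open unsupported rounds, it follows that $\Pr[E]\ge\varepsilon\,\mathbb E[U]$.

We may assume $\Pr[E]<1/8$. By Markov's inequality, at least $J$ lenient rounds occur with probability at most $1/8$. By Lemma A.4, at least $N/2$ supported rounds occur with probability at most $1/4$. If none of these three events happens, all $N$ rounds are open and $U\ge N/2$. Thus $\mathbb E[U]\ge N/4$, and

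$$\Pr[E]\ge\frac{J\delta^3}{64\eta n}\ge\frac{\delta^{10}}{256\,n\eta^2}.\qquad\square$$

**LEMMA A.6.** Suppose that $S_1$ is not good, and that $Y(S_1)\ge x-\eta$ or $S_1\cap H\ne\emptyset$. With probability at least $3/4$, the set $S_2$ is good or satisfies

$$1-3q\le c(S_2)<1-2q,\qquad Y(S_2)\ge x-\eta.\tag{6}$$

**PROOF.** In every round of Stage 2, all elements of $OPT\setminus S$ are admissible.

If $Y(S_1)\ge x-\eta$, then $p(S_1)\le1+2\eta$ by (4). Lemma A.2 with $D=\emptyset$ shows that the starting set of every round supports $1+49\eta$.

Otherwise, let $h\in S_1\cap H$. By Lemmas A.1 and A.5,

$$p(S_1)\le1+(x+\eta)(1+4\delta^2)\le1+x+3\eta<1+s+44\eta.$$

Apply Lemma A.2 with $D=\{h\}$, noting that $g(h|S)=0$. Since $c(h)\ge s$ and $s^2\le sq\le\eta$, we have

$$c(h)+0.49\big(\sigma-c(h)^2\big)\ge s-0.49s^2+49\eta\ge s+48\eta.$$

The starting set of every round therefore supports $1+s+48\eta$.

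In both cases, Lemma A.4 shows that the stage completes with probability at least $3/4$. Suppose that it completes and $S_2$ is not good. The cost bounds in (6) hold because each addition costs at most $q$. Since $p(S_2)\le p(S_1)\le1+x+3\eta$, Equation (4) gives

$$x-Y(S_2)\le3q(x+3\eta)\le\eta.\qquad\square$$

**LEMMA A.7.** Suppose that (6) holds and $S_3$ is not good. Let $a$ be the level of the last scan begun in Stage 3. Then

$$Y(S_3)\ge x-\eta+(a-q)q.$$

Moreover, $g(o|S)\le(1+9a)c(o)$ for every $o\in P$ and every $S\supseteq S_3$ that is not good.

**PROOF.** Suppose first that $c(S_3)>1-q$. Stage 3 has then added cost more than $q$, all at levels at least $a$. Hence $Y(S_3)\ge x-\eta+aq$. If $a=1$, this would give $Z(S_3)>1+x-\eta\ge\gamma_0$. So $a\le1/2$, and the scan at level $2a$ finished with cost at most $1-q$.

If instead $c(S_3)\le1-q$, then $a=q$, the scan at level $q$ finished, and $Y(S_3)\ge Y(S_2)$. This proves the first claim.

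In either case, each $o\in OPT\setminus S_3$ was admissible and rejected at a level at most $2a$. Let $S'$ be the current set at that moment. Then $S_2\subseteq S'\subseteq S_3$ and $g(o|S')\le z(o|S')<(1+2a)c(o)<1$. By (6), $Z(S')\ge\gamma_0-3q$. Submodularity now gives

$$g(o|S)\le g(o|S')\,e^{Z(S)-Z(S')}\le(1+2a)e^{3q}c(o)\le(1+2a+7q)c(o)\le(1+9a)c(o).$$

All other elements of $P$ have $g(o|S)=0$. $\square$

**LEMMA A.8.** Under the assumptions of Lemma A.7, the set $S_4$ is good with probability at least $3/4$.

**PROOF.** Let $R:=Y(S_3)-t-(\gamma_0-1)$. Since $32\eta>q^2/25$ and $a\ge q$, Lemma A.7 gives

$$R\ge38\eta+(a-q)q\ge6\eta+\frac{aq}{25}.$$

As $R>0$ and $S_3$ is not good, we must have $c(S_3)<1-t$. Also, $1-t-c(S_3)\le3q$. By (4), the initial pace of Stage 4 satisfies

$$p(S_3)\le1-\frac R{3q}\le1-\frac a{75}-\eta.$$

Elements of $P\setminus H$ cost at most $s\le t$, so all elements of $OPT\setminus(H\cup S)$ are admissible in every round. By Lemma A.7, we may apply Lemma A.2 with $D=H$ and $\Delta=-9a\,c(H)$. Since $1.01\cdot9\cdot1.001\delta<1/100$, the starting set of every round supports $1-a/100$.

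By Lemma A.4, the stage completes with probability at least $3/4$. If it completes by reaching cost $1-t$, Lemma A.3 gives $Z(S_4)\ge\gamma_0$. $\square$

It remains to search for correct parameters and repeat the trial. We call the resulting algorithm Paced Random Greedy.

**THEOREM A.9.** Let $f$ be monotone submodular with $f(\emptyset)=0$, and scale the budget to 1. Given $\kappa\ge\sum_{o\in OPT}c(o)^2$, Paced Random Greedy makes

$$O\big((n+n^2\kappa^2)\log^5n\big)$$

value queries and returns a feasible set. With probability at least $1-1/n$, this set has value at least $(1-e^{-1})f(OPT)$. In particular, $O((n+n^2r^2/b^2)\log^5n)$ queries suffice for every instance with cost ratio $r$ and budget $b$.

**PROOF.** Replace $\kappa$ by $\max\{\kappa,1/n\}$, which does not change the order of the bound. Theorem 1 of [5] provides a deterministic $(1-e^{-1})$-approximation with $O(n^2)$ queries for every monotone submodular knapsack instance. If $\kappa>\delta^7$, we run that algorithm, and $n^2=O(n^2\kappa^2)$.

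Now let $\kappa\le\delta^7$. There are $O(\log^2n)$ triples $(\eta,q,t)$ in the ranges (2) with $\eta$ and $q$ powers of two. For any such triple and any $v>0$, a trial keeps $S$ feasible and makes $O(n\log n)$ queries. With correct parameters, Lemmas A.5–A.8 show that it finds a good set with probability at least

$$\frac9{16}\,\omega_0=\Omega\left(\frac1{1+n\kappa^2}\right).$$

To *test* a value $v$, run $O((1+n\kappa^2)\log n)$ independent trials for each triple. The test passes if some trial finds a good set. With a sufficiently large constant, a test with $v\le f(OPT)$ fails with probability at most $n^{-2}$.

Let $F:=\max_uf(\{u\})$, so that $F\le f(OPT)\le nF$. Let $v_i:=F(1+\frac1{800n})^i$, and let $I=O(n\log n)$ be the first index with $v_I>nF$. Test $v_0$, and return $\emptyset$ if the test fails. Otherwise, regard $v_I$ as failed and use binary search to find an index $i$ such that $v_i$ passes and $v_{i+1}$ fails. Return the good set $S$ found for $v_i$.

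There are $O(\log n)$ tests, which gives the query bound. With probability at least $1-1/n$, no test with $v\le f(OPT)$ fails. In that event $v_{i+1}>f(OPT)$, and

$$f(S)\ge(1-e^{-\gamma_0})v_i\ge\left(1-e^{-1}+\frac{0.36}{400n}\right)v_i\ge(1-e^{-1})v_{i+1}.\qquad\square$$

## B Analysis of Greedy Exponential Density

Let $w(u):=1-e^{-c(u)}$ and $w(T):=\sum_{u\in T}w(u)$. Greedy Exponential Density is the modified density rule of [5], run once from $\emptyset$ without rounding or truncation. Among the elements that fit, it repeatedly adds one maximizing $f(u|S)/w(u)$.

Let $u_1,\dots,u_l$ be its choices. In this section $S_i:=\{u_1,\dots,u_i\}$, and $Z,Y,z,g$ are defined with $v=f(OPT)$. We assume $Z(S_l)<1$, since otherwise the ratio is already at least $1-e^{-1}$. Let $P$ now be OPT padded to total cost 1 with dummies of cost at most $\rho$. Define

$$d_i:=\frac{f(u_i|S_{i-1})}{v\,w(u_i)},\qquad\lambda_i:=d_i\,e^{Z(S_{i-1})}=\frac{g(u_i|S_{i-1})}{w(u_i)}.$$

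By submodularity, $d_i$ is non-increasing. Every $o$ that fits at step $i$ satisfies $g(o|S_{i-1})\le\lambda_iw(o)$.

**LEMMA B.1.** If $\lambda_i\ge1$, then $z(u_i|S_{i-1})\ge\lambda_ic(u_i)$. Otherwise, $z(u_i|S_{i-1})\ge(\lambda_i-\rho/2)c(u_i)$.

**PROOF.** For $\lambda_i\ge1$, Bernoulli's inequality gives

$$e^{-z(u_i|S_{i-1})}=1-\lambda_iw(u_i)\le(1-w(u_i))^{\lambda_i}=e^{-\lambda_ic(u_i)}.$$

For $\lambda_i<1$, use $z\ge g$ and $w(u_i)\ge(1-\rho/2)c(u_i)$. $\square$

Let $j$ be the first index with $c(S_j)>1-\rho$. It exists, because otherwise $OPT\subseteq S_l$. For $i\le j$, Inequality (3) gives $\lambda_i\ge1/w(P)\ge1$. Lemma B.1 then yields

$$Z(S_i)\ge c(S_i)\quad(0\le i\le j),\qquad Z(S_l)\ge1-\rho.\tag{7}$$

For the next two lemmas, assume $\rho<1/64$. Sort $P$ by non-decreasing cost, and let $L$ be the shortest prefix with $M:=c(L)\ge2\sqrt\rho$. Then $M\le2\sqrt\rho+\rho$. Let $s$ now be the largest cost in $L$. Since $\lambda_j\ge1$ and $Z(S_{j-1})<1$, we can write $d_j=e^{a-1}$ with $a>0$. Put $a':=(a-3\rho)^+$.

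**LEMMA B.2.** It holds that $a<1$ and $Y(S_j)\ge s/2-2s\sqrt\rho+(a')^2/2$.

**PROOF.** Each $o\in P\setminus L$ costs at least $s$, so $w(o)\le c(o)\big(1-\frac s2(1-\frac\rho3)\big)$. Hence $w(P)\le1-\Delta$, where

$$\Delta:=\frac s2(1-M)\left(1-\frac\rho3\right)\le\frac\rho2.$$

It follows that $\lambda_i\ge1+\Delta$ for $i\le j$. For such $i$ and any $\tau\in[c(S_{i-1}),c(S_i)]$, Inequality (7) and $d_i\ge d_j$ also give

$$\lambda_i\ge e^{a-1+\tau-\rho}\ge a+\tau-\rho.$$

Integrate the larger of these two bounds over $\tau$ and substitute $\tau=1-\rho-\xi$. By Lemma B.1,

$$Y(S_j)\ge\Delta(1-\rho)+\int_0^{1-\rho}(a'-\xi)^+\,d\xi.$$

If $a'\ge1/2$, the integral is at least $1/8>\rho$, contradicting $Z(S_j)<1$. So $a<1$ and the integral equals $(a')^2/2$. Finally, $\Delta(1-\rho)\ge\frac s2(1-M-\frac43\rho)\ge\frac s2-2s\sqrt\rho$. $\square$

**LEMMA B.3.** Let $\mu:=\rho/2+2a/M$. Then $Z(S_l)\ge Y(S_j)+1-s-(\rho-s)\mu$.

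**PROOF.** If $\mu\ge1$ or $c(S_j)\ge1-s$, the right-hand side is at most $Z(S_j)$. Assume that neither holds.

Consider $i\ge j$ with $c(S_i)\le1-s$. Every $o\in P$ satisfies $f(o|S_i)\le f(o|S_{j-1})\le v\,d_jw(o)$. Since $Z(S_i)<1$ and $0<a<1$, this gives $g(o|S_i)\le e^ac(o)\le(1+2a)c(o)$. By (3),

$$\sum_{o\in L}g(o|S_i)\ge1-(1+2a)(1-M)\ge M-2a>0.$$

Every element of $L\setminus S_i$ fits. The algorithm therefore takes another step, and $\lambda_{i+1}\ge1-2a/M$. By Lemma B.1, this step raises $Z$ by at least $1-\mu$ per unit cost. Hence

$$Z(S_l)\ge Z(S_j)+(1-\mu)\big(1-s-c(S_j)\big).$$

The claim follows from $1-s-c(S_j)\le\rho-s$. $\square$

**THEOREM B.4.** For monotone submodular $f$ with $f(\emptyset)=0$ and any $1\le r\le b$, Greedy Exponential Density makes $O(nb)$ queries and achieves the ratio $1-e^{-\gamma}$, where $\rho=r/b$ and

$$\gamma=\max\left\{1-\rho,\ 1-\frac\rho2-4\rho^{3/2}\right\}.$$

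**PROOF.** There are at most $\lfloor b\rfloor$ additions, each using at most $n$ queries. Inequality (7) gives the first term, which is at least the second when $\rho\ge1/64$.

Let $\rho<1/64$. From $M\ge2\sqrt\rho$ and $a\le a'+3\rho$, we get $\mu\le4\sqrt\rho+a'/\sqrt\rho$. Moreover,

$$\frac{(a')^2}{2}-\frac{(\rho-s)a'}{\sqrt\rho}\ge-\frac{(\rho-s)^2}{2\rho}\ge-\frac{\rho-s}2.$$

Lemmas B.2 and B.3 now give

$$Z(S_l)\ge1-\frac s2-2s\sqrt\rho-\frac{\rho-s}2-4(\rho-s)\sqrt\rho\ge1-\frac\rho2-4\rho^{3/2}.\qquad\square$$

## C Corollaries and Comparison with Greedy Power Density

We return to costs in $[1,r]$ and budget $b$.

**LEMMA C.1.** Let $r>b/\lfloor b\rfloor$ and $k:=\lfloor b/r\rfloor+1$. Let $\varphi:[1,r]\to(0,\infty)$ be continuous, possibly depending on $r$ and $b$. The greedy rule with score $f(u|S)/\varphi(c(u))$ has worst-case ratio at most

$$1-\left(1-\frac1k\right)^{k-1}\le1-\exp\left(-1+\frac{\rho}{2(1+\rho)}\right).$$

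**PROOF.** The assumptions give $2\le k\le\lfloor b\rfloor$ and $1\le b/k<r$. Take a set $O$ of $k$ elements of cost $b/k$ and a set $U$ of $k-1$ elements of cost $b/k+\varepsilon$. Add two worthless elements of costs 1 and $r$. For $\tau\in(1/k,1)$, define

$$f(S):=1-\left(1-\frac{|S\cap O|}k\right)(1-\tau)^{|S\cap U|}.$$

All marginal gains are nonnegative and non-increasing, and $f(O)=1$.

Choose $\varepsilon>0$ so small that $b/k+\varepsilon\le r$, $c(U)\le b$ and $\tau/\varphi(b/k+\varepsilon)>1/(k\varphi(b/k))$. The greedy rule first takes all of $U$. No element of $O$ fits afterwards, so the final value is $1-(1-\tau)^{k-1}$. Letting $\tau\to1/k$ gives the first bound. The second follows from

$$-(k-1)\ln\left(1-\frac1k\right)=1-\sum_{m\ge1}\frac1{m(m+1)k^m}\le1-\frac1{2k}$$

and $k\le1+1/\rho$. $\square$

Thus, for $r>b/\lfloor b\rfloor$, no analysis of Greedy Power Density can reach the ratio of Theorem A.9. In the same range, no continuous cost scaling can exceed the exponent of Theorem B.4 by more than $O(\rho^{3/2})$.

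**LEMMA C.2.** If $r\ge2$ and $b/r>64$, the guarantee of Theorem B.4 strictly exceeds that of [1] for every $\theta\in[0,1]$.

**PROOF.** Since $r\lfloor b\rfloor>b$, Equation (1) gives $\gamma(\theta)\le\max\{\lfloor b/r\rfloor/\lfloor b\rfloor,\ 1-\rho\}$. The first term is at most the exponent of the special bound for $\theta=0$, and that exponent satisfies

$$-\lfloor b/r\rfloor\ln\left(1-\frac1{\lfloor b\rfloor}\right)\le\frac{b/2}{b-2}<1-\rho.$$

Finally, $1-\rho<1-\rho/2-4\rho^{3/2}$ for $\rho<1/64$. $\square$

These results single out three regions of parameters with $1\le r\le b$:

$$\mathcal R_1:=\{(r,b): b/r\ge\sqrt n\},\qquad \mathcal R_2:=\{(r,b): b^3\ge nr^2\},$$

$$\mathcal R_3:=\{(r,b): r\ge2,\ b/r>64\}.$$

In $\mathcal R_1$, Paced Random Greedy attains $1-e^{-1}$ with high probability using $O(n\log^5n)$ queries. In the larger region $\mathcal R_2$, it uses $O(nb\log^5n)$ queries, within a polylogarithmic factor of the bound for Greedy Power Density. In $\mathcal R_3$, replacing the score alone gives a better guarantee than [1]. We claim no better ratio for $r\le b/\lfloor b\rfloor$, and we do not obtain a nearly linear query bound for all $(r,b)$.
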